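\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\rf}[1]{\par\smallskip\noindent\hangindent=3pc #1}

\title{Bell in Many Laboratories:\\ When Do Separated Trials Add Up?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A trial of a Bell experiment is separated if neither setting can reach the
other station before the outcome there is recorded. We ask whether many
separated trials must add up to strong evidence against local realism. For
CHSH trials with independent fair settings, they need not. In a suitable ring
of laboratories, a local model reproduces the law of the whole quantum data
set to within $0.122$ in total variation, however many trials are made.
We then find what repairs this. If the two wings take their settings in the
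same order, the Bell statistic has a Gaussian upper tail, however much the
trials overlap. Suppose instead that the trials are laid out arbitrarily in
$d$ space dimensions, at fixed times and at stations at rest, each with a
fraction $\eta$ of its light travel time to spare. In the worst layout, $n$
trials are then worth about $n\eta^{(d+1)/2}$. Our upper and lower bounds on
this number match up to constants when the baselines have comparable lengths,
and up to a factor logarithmic in $1/\eta$ otherwise.

\smallskip\noindent
\textsl{AMS subject classifications:} 60E15, 62M07, 81P15.
\end{abstract}

\section{Introduction}

Our subject is the way evidence accumulates in a Bell experiment. In one
trial, two stations receive fair random bits $a$ and $b$, the settings, and
return bits $x$ and $y$, the outcomes. The trial is \emph{won} if $x+y=ab$
modulo $2$. It is \emph{separated} if neither setting can reach the other
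station, at the speed of light, in time for the outcome there. Local realism
wins a separated trial with probability at most $3/4$ (Bell, 1964; Clauser et
al., 1969). Quantum mechanics achieves $(2+\sqrt2)/4\approx0.854$.

Let $W$ be the number of wins in $n$ trials and put $S=W-3n/4$. Gill (2003)
proved a Bernstein inequality for essentially this statistic, when the trials
are made one after another. He pointed out that they could equally be shared
among thousands of laboratories, and suggested that independence might then be
an acceptable assumption. He also compared the separation in time between
trials with the separation in space within a trial. These remarks invite a
question. Suppose that every laboratory certifies that its own trials are
separated, but nobody coordinates the laboratories. \emph{How much evidence do
the pooled data contain?}

It turns out that they may contain almost none, and that what decides the
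matter is the time each trial has to spare. Suppose the stations are at rest
in $\mathbb R^d$, the timetable is fixed in advance, and every outcome is
recorded early by at least a fraction $\eta$ of the light travel time between
the two stations of its trial. Our main inequality is
\begin{equation}\label{main}
\Pr\{S\ge s\}~\le~\exp\Bigl(-\frac{c_d}{\Lambda}\,\eta^{(d+1)/2}\,\frac{s^2}{n}\Bigr),
\qquad \Lambda=5+\log_2\min(\rho,1/\eta),
\end{equation}
where $\rho$ is the ratio of the longest baseline to the shortest, and
$c_d>0$ depends only on $d$. Its proof occupies Sections 6 and 7.

Section 2 reviews earlier work and Section 3 sets up the model. In Section 4
we arrange $n$ separated trials in a ring. The bound on the mean of $W$ then
gives, through Markov's inequality, asymptotically the best possible bound on
its tail. Moreover, any test which a quantum experiment passes with near
certainty is passed by classical computers with probability above $0.87$.
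Section 5 shows that concentration also fails on a line, even with only two
stations. The best chance of winning every trial there tends to $1/2$, against
$3/4$ in the plane.

In Section 6 we prove a Gaussian tail bound for trials whose settings are
taken in the same order in both wings. Each station may know all its own
future settings and all the other station's past ones, so the usual
supermartingale is not available. Section 7 derives (\ref{main}), together
with a simpler bound for two stations. Section 8 shows that the exponents in
both bounds have the right order, apart from the factor $\Lambda$, throughout
the range $0<s\le n/4$.

\section{One laboratory or many}

Three kinds of layout are well understood. In the first, each trial ends
before the next begins. Gill's martingale argument applies, and in fact $W$ is
stochastically no larger than a binomial$(n,3/4)$ variable (Barrett et al.,
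2002; Bierhorst, 2015; Elkouss and Wehner, 2016). In the second, the trials are
wholly outside one another's light cones. This is the traditional radical cure
for memory effects; see Barrett et al.\ (2002) and Gill, Helland and Jongejan
(2026).

In the third, each station receives all its settings in one batch and hears
nothing from the other. Gill asked about this case, and so did Barrett et al.,
who showed that the binomial bound fails for it. Computer scientists know it as
parallel repetition. Exponential bounds are due to Raz (1998) and Rao (2011);
see also Lancien and Winter (2016) for no-signalling players. Ambainis (2026)
shows that the chance of winning every trial is at most $((1+\sqrt5)/4)^n$,
a rate attained by Barak et al.\ (2008).

In none of these layouts can two trials each be spied on from the opposite
wing of the other. Signals between the wings have been considered for other
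purposes. Hardy (2015) derives Bell inequalities, at the level of expectations,
for outcomes which depend on the retarded setting of the far station. Closest
in spirit to our question is Bierhorst (2013), who distinguishes several
degrees of separation for experiments that hold their settings fixed over a
block of trials. In our examples, by contrast, every setting is fresh and every
trial is separated. We know of no earlier treatment of general layouts of such
trials.

Our local models borrow from hat guessing puzzles. Players who bet on the sum
of all the hats are all right together (see Riis, 2007), and a code can be used
to crowd everybody's mistakes into the same few configurations (Ebert, Merkle
and Vollmer, 2003). Other borrowed tools are credited where they appear.

\section{The experiment}

The speed of light is $1$. An event is a point $(t,z)$ of
$\mathbb R\times\mathbb R^d$, and we write $(t,z)\preceq(t',z')$ if
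$|z-z'|\le t'-t$. We then say that the second event \emph{sees} the first.

Trial $m$ uses a left and a right station, both at rest. Their distance
$\ell_m>0$ is the \emph{baseline}. At the left station, the setting $a_m$ is
chosen at an event $A_m$ and the outcome $x_m$ is recorded at an event
$X_m\succeq A_m$. At the right station, $b_m$ is chosen at $B_m$ and $y_m$ is
recorded at $Y_m\succeq B_m$. The trial is separated if $X_m$ does not see
$B_m$ and $Y_m$ does not see $A_m$. It has \emph{margin} $\eta\in(0,1]$ if
\begin{equation}\label{margin}
t(X_m)-t(B_m)\le(1-\eta)\ell_m,\qquad t(Y_m)-t(A_m)\le(1-\eta)\ell_m .
\end{equation}
A \emph{layout} is a list of $n$ separated trials, fixed in advance. It has
margin $\eta$ if all its trials do. Different trials may share stations and
events.

The $2n$ settings are always independent fair bits. A \emph{local model}
consists of a hidden variable $\lambda$, independent of the settings, and a
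rule which makes each outcome a function of $\lambda$ and of the settings that
its event sees. Since $\preceq$ is transitive, this covers dependence on
earlier outcomes and any classical communication at or below the speed of
light.

Condition on $\lambda$ and on the settings of all trials but the $m$th. Then
$x_m$ is a function of $a_m$ alone and $y_m$ of $b_m$ alone. The four equations
$x_m(a)+y_m(b)=ab$ add up to $0=1$ modulo $2$, so one of them fails. Thus Bell's
inequality holds for each trial, even conditionally. In particular
$\E W\le3n/4$, and by Markov's inequality
\begin{equation}\label{markov}
\Pr\{W\ge pn\}~\le~\frac{3}{4p}.
\end{equation}
After relabelling, Gill's statistic differs from $S$ by a centred binomial
count of settings, over which the local model has no control.

Let $Q_p$ be the following law for the complete data
$(a_m,b_m,x_m,y_m)_{m\le n}$. The bits $a_m,b_m,x_m$ are all independent and
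fair, and given these bits the trials are won independently with probability
$p$. The ideal quantum experiment has law $Q_p$ with $p=(2+\sqrt2)/4$,
whatever the layout.

\section{A ring of laboratories}

Place $2n$ stations at equal intervals on a circle of diameter $1$, and let
each pair of opposite stations perform one trial. Choose all settings at time
$0$ and record all outcomes at time $\cos(\pi/2n)$. This is the length of the
second longest chord, so each outcome sees every setting except the one
opposite. (Such orders are familiar from the theory of circle orders. For its
connection with space-time, see Meyer, 1993.)

\begin{theorem}\label{ring}
For every $n$ and every $p\in[3/4,1]$, the ring admits a local model whose
data have a law within total variation distance $1-3/(4p)$ of $Q_p$. No smaller
constant is possible for all $n$, with any choice of layouts.
\end{theorem}

\begin{proof}
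All arithmetic on bits is modulo $2$. If the two stations of a trial agree on
a pair of bits $L=(\alpha,\beta)$, they can lose exactly when $(a,b)=L$. They
take a fresh shared fair bit $r$ from $\lambda$ and answer
\[
x=r+(\beta+1)a+(\alpha+1)(\beta+1),\qquad y=r+(\alpha+1)b .
\]
Then $x+y+ab=(a+\alpha+1)(b+\beta+1)$, as required. The bit $x$ is fair and
independent of the settings and of $L$. It remains to choose the losing pairs
$L_m$.

Write $\omega_m=(a_m,b_m)$, and let $\Gamma$ be the set of sequences $\omega$
with $\sum_m\omega_m=(0,0)$. Let $\gamma^m$ be the unique member of $\Gamma$
which agrees with $\omega$ outside position $m$. Both stations of trial $m$
know $\gamma^m$. The hidden variable \emph{marks} each member of $\Gamma$,
independently, with probability $q=4-3/p$. If $\gamma^m$ is marked, let $L_m$
be its $m$th entry. Otherwise, using fresh shared randomness, let $L_m$ be that
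entry with probability $1-p$, and each of the other three pairs with
probability $p/3$.

Condition on $\omega$. If $\omega\notin\Gamma$, then $\gamma^m$ differs from
$\omega$ exactly in position $m$. So $\gamma^1,\dots,\gamma^n$ are distinct and
their marks are independent. The trials are therefore lost independently, each
with probability $(1-q)p/3=1-p$. If $\omega\in\Gamma$, then every $\gamma^m$
equals $\omega$. Provided that $\omega$ is unmarked, the trials are again lost
independently with probability $1-p$. The data can thus be coupled to a sample
from $Q_p$ except when $\omega$ is a marked member of $\Gamma$, which has
probability $q/4=1-3/(4p)$.

For the last assertion, fix $0<p'<p$. The event $\{W\ge p'n\}$ has
$Q_p$-probability tending to one. By (\ref{markov}), it has probability at most
$3/(4p')$ under every local model. Now let $p'$ increase to $p$.
\end{proof}

For the quantum value of $p$ the distance is $3/\sqrt2-2=0.1213\ldots$. A jury
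may use any test it likes, including checks of independence and of
no-signalling. If it rejects a true quantum experiment once in a million times,
it accepts the classical imitation with probability above $0.878$. With $p=1$,
the model wins all $n$ trials with probability $3/4$.

\section{A row of laboratories}

On a line there is no room for a ring, but much less is needed. Call a family
of trials \emph{linked} if, for any two distinct trials $m$ and $k$ in it, at
least one of $X_m$ and $Y_m$ sees both $A_k$ and $B_k$.

Here are two examples. In the first, trial $m$ has its stations at $m/n$ and
$1+m/n$, its settings at time $0$ and its outcomes at time $1-1/n$. These are
just $n$ copies of one apparatus, slightly displaced along their common axis.
In the second there are only two stations, at distance $1$, and
\begin{equation}\label{reverse}
\begin{aligned}
t(A_m)&=-m\epsilon, &\qquad t(X_m)&=1+(m-1)\epsilon,\\
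t(B_m)&=m\epsilon, & t(Y_m)&=1-(m+1)\epsilon,
\end{aligned}
\end{equation}
with $\epsilon=1/(2n+1)$. The two stations thus work through the trials in
opposite orders. In both examples all trials are separated, $X_m$ sees both
settings of every trial $k<m$, and $Y_m$ sees both settings of every trial
$k>m$.

\begin{theorem}\label{line}
Every linked layout admits, for each $p\in[0,1]$, a local model whose data have
law $\frac12Q_p+\frac12Q_{1-p}$. In particular, all $n$ trials can be won with
probability $1/2$. Conversely, for every layout on a line and every local
model,
\[
\Pr\{W=n\}~\le~\frac12+\frac4{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Let $J_m$ be the set of trials both of whose settings $X_m$ sees, and let
$J_m'$ consist of the remaining trials other than $m$. With one shared fair bit
$c$, put
\[
x_m=c+\sum_{k\in J_m}a_kb_k,\qquad y_m=\sum_{k\in J'_m}a_kb_k \pmod 2 .
\]
Then $x_m+y_m+a_mb_m=c+\sum_ka_kb_k$. This bit is the same for all $m$, and it
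is fair and independent of the settings. Now add a fresh shared fair bit to
both outcomes of each trial, and flip each $x_m$ independently with probability
$1-p$. This gives the stated law.

For the converse, fix $\lambda$ and let $I$ be the indicator of $\{W=n\}$. The
winning rule is symmetric, so we may name the wings of each trial to make the
left station the one with smaller $z$. The coordinate $u=t+z$ is nondecreasing
along $\preceq$, and separation gives $u(X_m)<u(B_m)$. Put
\[
f_m=\E\bigl(I(-1)^{b_m}\mid\text{the settings seen by }X_m\bigr),
\]
and define $g_m$ likewise from $a_m$ and $Y_m$. If $k\ne m$ and
$u(B_k)\le u(B_m)$, then none of $f_k$, $f_m$, $b_k$ involves $b_m$. Hence the
variables $(-1)^{b_m}f_m$ are orthogonal. They have mean zero, and the inner
product of the $m$th with $I$ is $\E f_m^2$. Bessel's inequality gives
$\sum_m\E f_m^2\le\operatorname{Var}I\le1/4$. The same holds for the $g_m$, by
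using $t-z$. So for some $m$ we have $\E|f_m|+\E|g_m|\le1/\sqrt n$.

Fix this $m$, and condition on the collection $C$ of settings seen by both
$X_m$ and $Y_m$. The pairs $(a_m,x_m)$ and $(b_m,y_m)$ are then independent,
and $a_m$ and $b_m$ are still fair. The eight winning values of $(a,x,b,y)$
form the edges of an octagon whose vertices are the four values of $(a,x)$ and
the four values of $(b,y)$. Give each edge as weight the conditional
probability that it occurs in trial $m$ and that $I=1$.

The two weights at a vertex $(a,x)$ differ by
$|\E(f_m1\{a_m=a,\,x_m=x\}\mid C)|$, and similarly at a vertex $(b,y)$. So the
eight differences sum to at most $\delta=\E(|f_m|+|g_m|\mid C)$. Going round
the octagon, we see that the largest weight exceeds the smallest by at most
$\delta/2$. By independence, the two edges with $a=b=0$ have weights at most
$\alpha\beta/4$ and $(1-\alpha)(1-\beta)/4$, for some $\alpha,\beta\in[0,1]$.
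One of these numbers is at most $1/16$. Therefore
$\E(I\mid C)\le8(1/16+\delta/2)$, and taking expectations finishes the proof.
\end{proof}

Van Dam (2013) used perfect wins to compute an inner product. The model above
goes the other way, and obtains perfect wins by guessing one.

\section{Why trials in step are safe}

Say that the trials are \emph{in step} if they can be numbered so that
$A_1\preceq\dots\preceq A_n$ and $B_1\preceq\dots\preceq B_n$. If $X_m$ saw
$B_k$ for some $k\ge m$, it would then see $B_m$. So separated trials in step
satisfy the hypothesis of the next theorem, however much they overlap.

\begin{theorem}\label{step}
Suppose that, for every $m$, the outcome $x_m$ is a function of $\lambda$,
$a_1,\dots,a_n$ and $b_1,\dots,b_{m-1}$, while $y_m$ is a function of
$\lambda$, $b_1,\dots,b_n$ and $a_1,\dots,a_{m-1}$. Then for all $\tau,s\ge0$,
\[
\E e^{\tau S}\le\exp\bigl(\tfrac{25}{8}n\tau^2\bigr),\qquad
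\Pr\{S\ge s\}\le\exp\Bigl(-\frac{2s^2}{25n}\Bigr).
\]
\end{theorem}

This covers Gill's sequential protocol and his single batch. The point here is
to allow foresight and feedback together. We tilt the law of the settings in
favour of large $S$, and show that the tilt costs entropy.

For a random string $Z$ of $k$ bits, define its \emph{deficiency}
$D(Z)=k\log2-H(Z)$, where $H$ is entropy in natural units. Define
$D(Z|Z')=k\log2-H(Z|Z')$ likewise. Deficiency is nonnegative, obeys the chain
rule, and increases under conditioning. For a single bit $a$, the inequalities
of Pinsker and Jensen give
\begin{equation}\label{pinsker}
\bigl|\E\,(-1)^ag(Z)\bigr|~\le~\sqrt{2D(a|Z)}\qquad\text{whenever }|g|\le1 .
\end{equation}

Let $\mu$ be any law for a pair $(U,V)$ of bit strings of fixed lengths. A
\emph{square} over $\mu$ is a law for $(U,U',V,V')$ under which each of
$(U,V)$, $(U,V')$, $(U',V)$ and $(U',V')$ has law $\mu$. Put
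\[
\Phi(\mu)=\min\{D(U,U',V,V'):\text{ squares over }\mu\}.
\]
Thus we clone both stations, and make the four copies as random as we can.
This is an entropy analogue of the four-cycle norm of graph theory. Two
ingredients of the next proof are known: conditionally independent copies
(Zhang and Yeung, 1998), and the principle that, without signalling, one
station cannot violate Bell's inequality with two others at once (see Toner,
2009).

\begin{lemma}\label{square}
We have $0\le\Phi(\mu)\le4D(U,V)$. Let $a$ and $b$ be the first bits of $U$ and
$V$, let $\mu_{ab}$ be the conditional law of the remaining bits, and put
$\Delta=\Phi(\mu)-\E\Phi(\mu_{ab})$. Then $\Delta\ge0$, and for any bits
$x=x(U)$ and $y=y(V)$,
\[
\Pr_\mu\{x+y=ab\bmod2\}~\le~\tfrac34+\tfrac54\sqrt{2\Delta}.
\]
\end{lemma}

\begin{proof}
Take any triple $(U,V,V')$ in which $(U,V)$ and $(U,V')$ both have law $\mu$.
Adjoin a copy $U'$ of $U$, conditionally independent of it given $(V,V')$. The
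result is a square, so
\begin{equation}\label{complete}
\Phi(\mu)~\le~D(V,V')+2D(U|V,V')~\le~2D(U,V,V').
\end{equation}
If we choose $V$ and $V'$ conditionally independent given $U$, then
$D(U,V,V')=D(U)+2D(V|U)\le2D(U,V)$. This proves the first assertion.

From now on, work with the minimising square. It is unique, because the squares
form a compact convex set on which deficiency is strictly convex. It is
therefore unchanged when $V$ and $V'$ are exchanged. We have
\[
\Phi(\mu)=D(V,V')+D(U,U'|V,V')~\ge~D(V,V')+2D(U|V,V'),
\]
and (\ref{complete}) forces equality. Hence $U$ and $U'$ are conditionally
independent given $(V,V')$. In the same way, $V$ and $V'$ are conditionally
independent given $(U,U')$.

Write $U=(a,\widetilde U)$, and let $\mu_a$ be the law of $(\widetilde U,V)$
given $a$. Given $a$, the pair $(\widetilde U,V')$ also has law $\mu_a$. By
(\ref{complete}) and the chain rule,
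\begin{align*}
\E\Phi(\mu_a)&\le D(V,V'|a)+2D(\widetilde U|a,V,V')\\
&=D(V,V')+D(a|V,V')-D(a)+2D(U|V,V')-2D(a|V,V')\\
&\le\Phi(\mu)-D(a|V,V').
\end{align*}
This holds for every $\mu$, and equally with the two wings exchanged. In
particular, revealing a first bit never increases the mean of $\Phi$. Revealing
$a$ and then $b$ shows that $D(a|V,V')\le\Delta$. The opposite order shows that
$D(b|U,U')\le\Delta$. By conditional independence,
$D(b|U,V')\le D(b|U,U',V')=D(b|U,U')$. So
\begin{equation}\label{small}
D(a|V,V')\le\Delta,\qquad D(b|U,V')\le\Delta .
\end{equation}

Let $b'$ be the first bit of $V'$ and let $y'=y(V')$. Put
$\sigma=(-1)^{x+y+ab}$, $\sigma'=(-1)^{x+y'+ab'}$ and $\gamma=(-1)^{b+b'}$.
Then, surely,
\[
\sigma+\sigma'~\le~1+\gamma(\sigma+\sigma'-1)+(1-\gamma)(-1)^{a+y+y'} .
\]
For $\gamma=1$ this is an identity. For $\gamma=-1$ we have
$(-1)^{a+y+y'}=\sigma\sigma'$, and it reduces to $(1-\sigma)(1-\sigma')\ge0$.

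Both $\gamma$ and $\gamma\sigma'$ are $(-1)^b$ times a sign determined by
$(U,V')$. By (\ref{pinsker}) and (\ref{small}), their means are at most
$\sqrt{2\Delta}$ in absolute value. By symmetry,
$\E\gamma\sigma=\E\gamma\sigma'$. The last term is $(-1)^a$ times a function of
$(V,V')$ bounded by $2$, so its mean is at most $2\sqrt{2\Delta}$. Hence
$2\E\sigma\le1+5\sqrt{2\Delta}$. The probability of a win is $(1+\E\sigma)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{step}]
Fix $\lambda$. Let $\mu$ be the law of the two strings of settings which has
density $e^{\tau S}/\E e^{\tau S}$ with respect to the uniform law, and let $D$
be its deficiency. Then $\log\E e^{\tau S}=\tau\E_\mu S-D$.

Condition $\mu$ on the first $m-1$ pairs of settings, apply $\Phi$ to the law
of the remaining settings, and call the mean of the result $\Phi_m$. Thus
$\Phi_1\le4D$ and $\Phi_{n+1}=0$. Under this conditioning, $x_m$ is a function
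of $(a_m,\dots,a_n)$ and $y_m$ is a function of $(b_m,\dots,b_n)$. Lemma
\ref{square} and the concavity of the square root give
\[
\E_\mu S~\le~\tfrac54\sum_{m=1}^n\sqrt{2(\Phi_m-\Phi_{m+1})}
~\le~\tfrac54\sqrt{2n\Phi_1}~\le~5\sqrt{nD/2}.
\]
The maximum of $5\tau\sqrt{nD/2}-D$ over $D\ge0$ is $25n\tau^2/8$. The tail
bound follows from Markov's inequality with $\tau=4s/(25n)$.
\end{proof}

\section{Safety margins}

For a set $T$ of trials, let $S_T$ be the number of wins in $T$ minus
$3|T|/4$. Call a set of trials \emph{safe} if each of its subsets $T$ satisfies
\begin{equation}\label{safe}
\E\exp(\tau S_T)~\le~\exp\bigl(\tfrac{25}{8}|T|\tau^2\bigr)
\end{equation}
for every $\tau\ge0$ and every local model. Settings of trials outside the set
can be absorbed into $\lambda$, so safety is a property of the set alone.
Trials in step are safe.

We shall cover a layout evenly by safe sets. The following averaging device is
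due to Hoeffding (1963) and, for fractional covers, to Janson (2004).

\begin{lemma}\label{cover}
Suppose one can choose a safe set at random so that it contains each trial with
probability at least $w>0$. Then every local model satisfies
$\Pr\{S\ge s\}\le\exp(-2ws^2/(25n))$ for $s\ge0$.
\end{lemma}

\begin{proof}
Discard trials at random until each is included with probability exactly $w$,
and let $\pi_T$ be the probability of ending with the set $T$. Then
$S=\sum_T\pi_TS_T/w$ and $\sum_T\pi_T|T|=wn$. By H\"older's inequality,
\[
\log\E e^{\tau S}~\le~\sum_T\pi_T\log\E e^{\tau S_T/w}~\le~\frac{25n\tau^2}{8w}.
\]
Apply Markov's inequality with $\tau=4ws/(25n)$.
\end{proof}

As a first application, suppose all trials share one left station and one right
station. Call two trials \emph{reversed} if one has its setting strictly
earlier on the left, and the other strictly earlier on the right.

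\begin{theorem}\label{two}
If such a layout contains no more than $K$ pairwise reversed trials, then every
local model satisfies $\Pr\{S\ge s\}\le\exp(-2s^2/(25Kn))$ for $s\ge0$.
\end{theorem}

\begin{proof}
Order the pairs $(t(A_m),t(B_m))$ coordinatewise. Two of them are incomparable
exactly when the trials are reversed. By Dilworth's (1950) theorem, a finite
order with no antichain larger than $K$ is a union of $K$ chains. Each chain is
a set of trials in step. Choose one at random and apply Lemma \ref{cover}.
\end{proof}

We come to the main result.

\begin{theorem}\label{upper}
For each $d\ge1$ there is a constant $c_d>0$ such that (\ref{main}) holds for
all $s\ge0$, for every layout in $\mathbb R^d$ with margin $\eta$, and for
every local model. Here $\rho=\max_m\ell_m/\min_m\ell_m$. One may take
$c_3=1/800$.
\end{theorem}

We begin on the line. Use the coordinates $u=t+z$ and $v=t-z$, in which
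$\preceq$ is the coordinatewise order. As before, let the left station of each
trial be the one with smaller $z$. For a trial with baseline $\ell$, condition
(\ref{margin}) gives
\begin{equation}\label{null}
\begin{aligned}
&u(A)\le u(X),&\quad &u(X)+\eta\ell\le u(B)\le u(Y)<u(A)+2\ell,\\
&v(B)\le v(Y),& &v(Y)+\eta\ell\le v(A)\le v(X)<v(B)+2\ell .
\end{aligned}
\end{equation}
The \emph{level} of the trial is the integer $i$ with $4\ell<2^i\le8\ell$. An
\emph{$i$-box} is a set $[j2^i,(j+1)2^i)\times[k2^i,(k+1)2^i)$ in the
$(u,v)$-plane, with $j$ and $k$ integers; we call $j$ its \emph{column}. A trial
of level $i$ is \emph{well placed} if its four events lie in one $i$-box, with
$A$ and $X$ in the half with smaller $u$, and $B$ and $Y$ in the other half.
Both halves are taken to be half-open, like the boxes. Put
$h=3+\lceil\log_2(1/\eta)\rceil$, so that $2^{i-h}\le\eta\ell$ for every trial
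of level $i$.

\begin{lemma}\label{placed}
On a line, a set of well placed trials with margin $\eta$, whose levels are all
congruent modulo $h$, is safe.
\end{lemma}

\begin{proof}
The hypothesis passes to subsets, so it suffices to prove (\ref{safe}) for each
such set $T$. We use induction on $|T|$, the empty set being trivial. Fix
$\lambda$ and the settings outside $T$. Let $i$ be the highest level in $T$,
and let $T_0$ be the set of trials at that level.

Call the $(i-h)$-boxes \emph{cells}, and order them coordinatewise. Each trial
of $T\setminus T_0$ lies inside one cell. Number the cells containing such
trials $1,\dots,r$, consistently with their order, and let $T_c$ be the set of
these trials in cell $c$. Write $\xi$ for the settings of $T_0$, and $\omega_c$
for those of $T_c$.

We first absorb the small trials into the hidden variable. The quantity
$F_c=\exp(\tau S_{T_c})$ depends only on settings in cells below or equal to
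$c$. Let $Z_c$ be its average over $\omega_c$, with all other settings held
fixed. By the induction hypothesis,
$Z_c\le\exp(\frac{25}8|T_c|\tau^2)$. Define a new law for the settings: draw
$\xi$ uniformly, and then draw $\omega_1,\dots,\omega_r$ in turn, giving
$\omega_c$ the density $F_c/Z_c$ with respect to the uniform law. Writing
$\E^*$ for the new expectation, we have
\begin{equation}\label{tilt}
\E e^{\tau S_T}=\E^*\Bigl(e^{\tau S_{T_0}}\prod_{c=1}^rZ_c\Bigr)
~\le~\exp\bigl(\tfrac{25}8|T\setminus T_0|\tau^2\bigr)\,\E^*e^{\tau S_{T_0}} .
\end{equation}
Carry out the draws with auxiliary uniform random numbers
$\lambda_1,\dots,\lambda_r$, independent of $\xi$ and of one another. By
induction on $c$, the string $\omega_c$ is a function of these numbers and of
the components of $\xi$ in cells below or equal to $c$. For two events, write
$e\preceq^*e'$ if the cell of $e$ is below or equal to that of $e'$. Under the
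new law, an outcome of $T_0$ recorded at $e'$ is thus a function of
$(\lambda_1,\dots,\lambda_r)$ and of the components of $\xi$ chosen at events
$e\preceq^*e'$.

Now number the trials of $T_0$ by increasing column of their $i$-boxes, and
within a column by increasing $v(A)$, breaking ties arbitrarily. The halves of
an $i$-box are unions of cells. So if $B_k\preceq^*X_m$, good placement forces
trial $k$ into a strictly earlier column than trial $m$, and $k<m$. If
$A_k\preceq^*Y_m$, then the column of $k$ is no later than that of $m$, and by
(\ref{null})
\[
v(A_k)~<~v(Y_m)+2^{i-h}~\le~v(Y_m)+\eta\ell_m~\le~v(A_m).
\]
Again $k<m$. Theorem \ref{step} therefore applies to $T_0$ under the new law,
and gives $\E^*e^{\tau S_{T_0}}\le\exp(\frac{25}8|T_0|\tau^2)$. Substituting in
(\ref{tilt}) completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
On the line we shift the boxes at random, as in Arora (1998). Equivalently,
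translate the layout by a vector uniform on $[0,2^{i_0})^2$ in the
$(u,v)$-plane, where $i_0$ is the highest level present.

Consider a trial of level $i$. By (\ref{null}), each of its two coordinates
ranges over an interval shorter than $2^{i-1}$. With probability at least
$\eta\ell/2^i\ge\eta/8$, the interval $(u(X),u(B)]$ contains an odd multiple of
$2^{i-1}$. The four $u$-coordinates are then placed as required. Independently,
with probability at least $1/2$, the four $v$-coordinates lie in one interval
$[k2^i,(k+1)2^i)$. So the trial is well placed with probability at least
$\eta/16$.

Choose uniformly one of the residue classes modulo $h$ that contain a level of
the layout, and keep the well placed trials with levels in that class. By Lemma
\ref{placed} they form a safe set. There are at most $1+\lceil\log_2\rho\rceil$
levels, so each trial is kept with probability at least
\begin{equation}\label{keep}
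\frac{\eta}{16\min(h,\,1+\lceil\log_2\rho\rceil)} .
\end{equation}

In $\mathbb R^d$, first choose a uniformly random unit vector $e$. Keep trial
$m$ if the unit vector $\theta_m$ along its baseline satisfies
$|e\cdot\theta_m|\ge1-\eta/2$. This event contains the cap
$|e-\theta_m|\le\sqrt\eta$, so its probability is at least
$\kappa_d\,\eta^{(d-1)/2}$ for some $\kappa_d>0$. For $d=3$ the probability is
exactly $\eta/2$.

The projection $(t,z)\mapsto(t,e\cdot z)$ preserves $\preceq$. A local model
for the kept trials is therefore a local model for their projections, and a set
which is safe after projection was safe before. A projected baseline $\ell'$
lies between $(1-\eta/2)\ell$ and $\ell$, so $(1-\eta)\ell\le(1-\eta/2)\ell'$.
The projected layout thus has margin $\eta/2$ and baseline ratio at most
$2\rho$. With these values, (\ref{keep}) is at least $\eta/(32\Lambda)$. Lemma
\ref{cover} applies with $w=\kappa_d\,\eta^{(d+1)/2}/(32\Lambda)$, and gives
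(\ref{main}) with $c_d=\kappa_d/400$.
\end{proof}

\section{Why the exponents are right}

\begin{theorem}\label{lower}
Let $n\ge1$ and $0<s\le n/4$.

\emph{(i)} For every integer $K\ge1$ there is a two-station layout with no more
than $K$ pairwise reversed trials, and a local model for it, such that
\begin{equation}\label{attack}
\Pr\{S\ge s\}~\ge~\frac1{96}\exp\Bigl(-\frac{533\,s^2}{Kn}\Bigr).
\end{equation}

\emph{(ii)} For every $d\ge1$ and $\eta\in(0,1]$ there is a layout in
$\mathbb R^d$ with margin $\eta$ and all baselines equal to $1$, and a local
model for it, such that
\[
\Pr\{S\ge s\}~\ge~\frac1{96}\exp\Bigl(-C_d\,\eta^{(d+1)/2}\,\frac{s^2}n\Bigr),
\]
where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
Suppose we have a linked family of $K$ trials, which we now call \emph{sites}.
We shall obtain (\ref{attack}) with $n$ trials, each occupying the four events
of one site. Part (i) then follows by using the $K$ sites given by
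(\ref{reverse}) with $K$ in place of $n$. For part (ii) we shall also need a
large linked family with margin $\eta$.

\emph{The model.} Put $N=\min(n,\lceil384s^2/n\rceil)$. Divide the trials into
$N$ bundles, of sizes $L_i\ge\lfloor n/N\rfloor\ge n/(2N)$. Divide the bundles
into $\lceil N/K\rceil$ groups of at most $K$, and put the bundles of each group
at distinct sites. Let $\zeta_i\in\{0,1\}$ be the less frequent value of the
parity $a_m+b_m\bmod2$ in bundle $i$, with $\zeta_i=0$ in case of a tie.

For each group, the hidden variable supplies an independent uniform residue $c$
modulo $4$. Call the group \emph{lucky} if $c+\sum_k\zeta_k=0\bmod4$, the sum
running over its bundles. The event that all groups are lucky is independent of
the settings and has probability $4^{-\lceil N/K\rceil}$.

Consider bundle $i$. Let $J$ be the set of other bundles in its group whose
settings are all seen from its left outcome event. Let $J'$ be the remaining
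other bundles in the group; their settings are all seen from the right. The two
stations compute, respectively,
\[
f=c+\sum_{k\in J}\zeta_k,\qquad g=-\sum_{k\in J'}\zeta_k\pmod4 .
\]
In a lucky group, $g=f+\zeta_i\bmod4$. Let $\alpha$ and $\beta$ take the values
$(0,1,1,0)$ and $(0,0,1,1)$ at the residues $0,1,2,3$. Checking the eight cases
shows that $\alpha(f)+\beta(g)=fg\bmod2$ whenever $g$ is $f$ or $f+1$ modulo
$4$. In each trial of the bundle, answer
\[
x_m=\alpha(f)+fa_m,\qquad y_m=\beta(g)+gb_m\pmod2 .
\]
In a lucky group, $x_m+y_m+a_mb_m=(a_m+g)(b_m+f)\bmod2$. So trial $m$ is lost
exactly when its parity is $\zeta_i$ and $a_m=g+1\bmod2$.

\emph{The score.} Put $R_i=|\sum_m(-1)^{a_m+b_m}|$, summing over bundle $i$,
and put $R=\sum_iR_i$. Exactly $(n-R)/2$ trials have the parity $\zeta_i$ of
their bundle. Condition on all parities and residues, and suppose that all
groups are lucky. The $a_m$ are still independent fair bits, so the number of
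losses is binomial$((n-R)/2,\frac12)$. With probability at least $1/2$ it is at
most $(n-R)/4$, and then $S\ge R/4$.

If $N=n$, then $R=n\ge4s$ surely. Otherwise $N\ge384s^2/n$. We have
$\E R_i^2=L_i$ and $\E R_i^4\le3L_i^2$, so H\"older's inequality gives
$\E R_i\ge\sqrt{L_i/3}$. Hence
\[
\E R\ge\sqrt{nN/6}\ge8s,\qquad
\E R^2\le\Bigl(\sum_i\sqrt{L_i}\Bigr)^2\le3(\E R)^2 .
\]
The Paley--Zygmund inequality yields $\Pr\{R\ge4s\}\ge1/12$. In either case
\[
\Pr\{S\ge s\}~\ge~\tfrac1{24}\,4^{-\lceil N/K\rceil}.
\]
Since $\lceil N/K\rceil\le1+384s^2/(Kn)$ and $384\log4<533$, this proves
(\ref{attack}).

\emph{The sites.} It remains to find a linked family with unit baselines,
margin $\eta$, and size at least a constant times $\eta^{-(d+1)/2}$. For
$\eta>1/4$ a single site will do, so let $\eta\le1/4$. Fix a cap of diameter
$1/3$ on the unit sphere. Take in it a maximal set $\Theta$ of points at mutual
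distances at least $4\sqrt\eta$; for $d=1$, take a single point. The balls of
radius $4\sqrt\eta$ about these points cover the cap, so $|\Theta|$ is at least
a constant times $\eta^{-(d-1)/2}$. Let $r$ run through the numbers
$\frac14,\frac14+\eta,\dots$ not exceeding $\frac34$. There are at least
$1/(2\eta)$ of them.

For each $r$ and each $\theta\in\Theta$, take a site with its left station at
$-r\theta$ and its right station at $(1-r)\theta$. Settings are chosen at time
$0$ and outcomes are recorded at time $1-\eta$. Any two left stations, or any
two right stations, are within distance
$\frac12+\frac34\cdot\frac13\le1-\eta$ of each other. For distinct sites
$(r,\theta)$ and $(r',\theta')$ with $r\le r'$, the squared distance from the
left station of the first to the right station of the second is
\[
(1+r-r')^2-r(1-r')\,|\theta-\theta'|^2 .
\]
If $r<r'$, this is at most $(1-\eta)^2$. If $r=r'$, it is at most
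$1-\frac3{16}\cdot16\eta\le(1-\eta)^2$. So the left outcome of the first site
sees both settings of the second, and the right outcome of the second sees both
settings of the first. The family is linked.
\end{proof}

Suppose we reject local realism when $W\ge(3/4+\delta)n$, with
$0<\delta\le1/4$, and want an error probability $\varepsilon\le1/200$ in every
layout with margin $\eta$ and baseline ratio below a fixed bound. By Theorems
\ref{upper} and \ref{lower}, the number of trials needed is of exact order
\[
\eta^{-(d+1)/2}\,\delta^{-2}\log(1/\varepsilon).
\]
No other test escapes the first factor. Divide the trials into linked groups of
size at most $K$, and apply Theorem \ref{line} to each group independently. The
law of the data is then at least $2^{-\lceil n/K\rceil}Q_p$. A test which
accepts quantum data with probability at least $1/2$ must accept these data
with probability at least $2^{-\lceil n/K\rceil-1}$.

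\section{Separated trials, or a separated experiment?}

The locality loophole is usually declared closed by a space-time diagram of a
single trial. Such a diagram establishes Bell's inequality in expectation. A
small significance level needs more: either information about how the trials
lie relative to one another, or a margin which is not too small compared with a
negative power of $n$. In three dimensions, with comparable baselines, the
worst-case probability of a fixed relative violation tends to zero exactly when
$n\eta^2\to\infty$.

None of this casts doubt on experiments which run their trials one after
another. Theorem \ref{step} gives them extra freedom, since it allows many
trials to be under way at once. For trials in step, the critical value $S=n/20$
and $n=70\,000$ give a local model less than one chance in a million. The
warning is for those who multiplex several devices at slightly different
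positions, or who pool simultaneous data from neighbouring laboratories. It also
applies to the jury of a bet on a computer network: checking the one-way
connections trial by trial is not enough.

We have made no effort to optimise the constants in Theorems
\ref{step}--\ref{lower}. One gap in order of magnitude remains. When the
baselines range over many scales, the exponents in Theorems \ref{upper} and
\ref{lower} differ by the factor $\Lambda$, which is at most
$5+\log_2(1/\eta)$. We do not know whether that factor is needed.

\section*{References}
\raggedright

\rf{Ambainis, A. (2026). Optimal bounds on the classical value of the repeated
CHSH game. arXiv:2608.16439.}

\rf{Arora, S. (1998). Polynomial time approximation schemes for Euclidean
traveling salesman and other geometric problems. \textit{J. ACM} \textbf{45},
753--782.}

\rf{Barak, B., Hardt, M., Haviv, I., Rao, A., Regev, O. and Steurer, D. (2008).
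Rounding parallel repetitions of unique games. \textit{Proc.\ 49th FOCS},
374--383.}

\rf{Barrett, J., Collins, D., Hardy, L., Kent, A. and Popescu, S. (2002).
Quantum nonlocality, Bell inequalities and the memory loophole.
\textit{Phys.\ Rev.\ A} \textbf{66}, 042111.}

\rf{Bell, J.S. (1964). On the Einstein Podolsky Rosen paradox.
\textit{Physics} \textbf{1}, 195--200.}

\rf{Bierhorst, P. (2013). A new loophole in recent Bell test experiments.
arXiv:1311.4488.}

\rf{Bierhorst, P. (2015). A robust mathematical model for a loophole-free
Clauser--Horne experiment. \textit{J. Phys.\ A} \textbf{48}, 195302.
arXiv:1312.2999.}

\rf{Clauser, J.F., Horne, M.A., Shimony, A. and Holt, R.A. (1969). Proposed
experiment to test local hidden-variable theories.
\textit{Phys.\ Rev.\ Lett.} \textbf{23}, 880--884.}

\rf{van Dam, W. (2013). Implausible consequences of superstrong nonlocality.
\textit{Natural Computing} \textbf{12}, 9--12.}

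\rf{Dilworth, R.P. (1950). A decomposition theorem for partially ordered sets.
\textit{Ann.\ Math.} \textbf{51}, 161--166.}

\rf{Ebert, T., Merkle, W. and Vollmer, H. (2003). On the autoreducibility of
random sequences. \textit{SIAM J. Comput.} \textbf{32}, 1542--1569.}

\rf{Elkouss, D. and Wehner, S. (2016). (Nearly) optimal P values for all Bell
inequalities. \textit{npj Quantum Information} \textbf{2}, 16026.}

\rf{Gill, R.D. (2003). Accardi contra Bell (cum mundi): the impossible
coupling. \textit{IMS Lecture Notes--Monograph Series} \textbf{42}, 133--154.
arXiv:quant-ph/0110137.}

\rf{Gill, R.D., Helland, I.S. and Jongejan, B. (2026). Three ways to find
comfort with the Bell proof and the results of the Bell experiments.
arXiv:2605.13154.}

\rf{Hardy, L. (2015). Bell inequalities with retarded settings.
arXiv:1508.06900.}

\rf{Hoeffding, W. (1963). Probability inequalities for sums of bounded random
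variables. \textit{J. Amer.\ Statist.\ Assoc.} \textbf{58}, 13--30.}

\rf{Janson, S. (2004). Large deviations for sums of partly dependent random
variables. \textit{Random Structures and Algorithms} \textbf{24}, 234--248.}

\rf{Lancien, C. and Winter, A. (2016). Parallel repetition and concentration
for (sub-)no-signalling games via a flexible constrained de Finetti reduction.
arXiv:1506.07002.}

\rf{Meyer, D.A. (1993). Spherical containment and the Minkowski dimension of
partial orders. \textit{Order} \textbf{10}, 227--237.}

\rf{Rao, A. (2011). Parallel repetition in projection games and a concentration
bound. \textit{SIAM J. Comput.} \textbf{40}, 1871--1891.}

\rf{Raz, R. (1998). A parallel repetition theorem. \textit{SIAM J. Comput.}
\textbf{27}, 763--803.}

\rf{Riis, S. (2007). Information flows, graphs and their guessing numbers.
\textit{Electron.\ J. Combin.} \textbf{14}, R44.}

\rf{Toner, B. (2009). Monogamy of non-local quantum correlations.
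\textit{Proc.\ Roy.\ Soc.\ A} \textbf{465}, 59--69.}

\rf{Zhang, Z. and Yeung, R.W. (1998). On characterization of entropy function
via information inequalities. \textit{IEEE Trans.\ Inform.\ Theory}
\textbf{44}, 1440--1452.}

\end{document}
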